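# Spurious limits of deep learning methods for the nonstationary Magneto-hydrodynamics equations

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the regular limits of deep learning methods for the two-dimensional Magneto-hydrodynamics equations with a no-slip, perfectly conducting wall. The loss function contains the squared $L^2$ residuals of all equations, boundary conditions and initial conditions, so it vanishes only at the exact solution. We prove that Deep Neural Networks (DNN) whose loss tends to zero can nevertheless converge strongly in $L^2$ to a different regular flow. The possible regular limits are exactly the flows driven by an arbitrary voltage $e(t)$ at the wall. This holds for all data and coefficients, in every smooth simply connected domain, and also for exactly divergence-free networks. In particular, zero data can produce a smooth magnetic field of arbitrarily large size. Penalizing the electric field at the wall, in place of the current, excludes these limits.

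## 1 Introduction

Deep learning methods for partial differential equations represent the unknown by a DNN and minimize the mean square residuals of the equations and side conditions [1,2]. They rest on the expectation that, if the loss tends to zero and the networks converge, the limit solves the problem. For many linear equations this follows from error estimates that are independent of the network [3].

The Magneto-hydrodynamics (MHD) equations describe a conducting fluid coupled to a magnetic field. At a perfectly conducting wall one imposes $u=0$, $B\cdot n=0$ and $\operatorname{curl}B\times n=0$. Neural solvers for MHD, including exactly divergence-free ones, are developed in [4,5].

The closest earlier work is that of Qiu [6], who studies the two-dimensional problem following the Navier–Stokes analysis of Biswas, Tian and Ulusoy [7]. Their error estimates use $H^{1/2}$ boundary residuals and an $L^4(0,T;H^1)$ bound on the network. The constants in the estimates of [8] also depend on the network. In the negative direction, the $L^2$ loss is unstable for some high-dimensional Hamilton–Jacobi–Bellman equations [9]. For stationary conservation laws, minimizing sequences can converge to a non-solution that lies outside $H^1$ [10].

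The loss function in [6] has no term for the condition on $\operatorname{curl}B$. Its zeros therefore include all flows driven by a voltage at the wall, and the obvious repair is to add the missing term. Our main result is that **this repair removes none of these flows**. The completed loss has a unique zero, but the regular limits of its minimizing sequences are exactly the zeros of the incomplete loss. The effect is magnetic: for the Navier–Stokes equations, every regular $L^2$ limit is the exact solution.

The proof uses exact solutions of the MHD equations whose three boundary residuals are small. Magnetic flux is brought through the wall in two stages.

1. A narrow, fast tangential motion of the wall spreads a small flux $\eta$ into a very thin layer. This contributes $O(\eta)$ to the loss.
2. An inflow of speed $at^{-1/2}$ acts during a time interval of logarithmic length comparable to $\Lambda$. It multiplies the flux by at least $\exp(ca\Lambda)$ and contributes only $O(a^2\Lambda)$.

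The first stage borrows the moving-front idea behind the vanishing of the $L^2$ geodesic distance [11], and its analysis uses frequency splitting as in [12]. The resulting mean value of $u\times B$ at the wall is reminiscent of oscillating-field current drive [13]. The construction uses exponentially small scales, and we do not claim that a given optimizer finds these sequences.

Section 2 introduces the equations, the networks and the loss. Section 3 constructs the exact solutions. Section 4 characterizes the limits of DNN and gives conditions that exclude the spurious ones.

## 2 Preliminaries

### 2.1 The Magneto-hydrodynamics equations

Let $\Omega\subset\mathbb R^2$ be bounded and simply connected, with $C^\infty$ boundary $\Gamma$ and outer normal $n$. Put $\Omega_T=\Omega\times(0,T)$ and $\Gamma_T=\Gamma\times(0,T)$. For $\nu,\mu,S>0$ we consider

$$
\begin{aligned}
\mathfrak L_f[u,B,p]&:=\partial_tu-\nu\Delta u+(u\cdot\nabla)u+SB\times\operatorname{curl}B+\nabla p-f=0,\\
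\mathfrak L_B[u,B]&:=\partial_tB+\mu\operatorname{curl}\operatorname{curl}B-\operatorname{curl}(u\times B)=0,\\
\operatorname{div}u&=\operatorname{div}B=0
\end{aligned}\tag{1}
$$

in $\Omega_T$, with

$$u=0,\quad B\cdot n=0\quad\text{on }\Gamma_T,\tag{2}$$

$$\operatorname{curl}B=0\quad\text{on }\Gamma_T,\tag{3}$$

$$u(0)=u_0,\quad B(0)=B_0.\tag{4}$$

Here $\operatorname{curl}B=\partial_1B_2-\partial_2B_1$ and $u\times B=u_1B_2-u_2B_1$. For a scalar $\psi$, we set $\operatorname{curl}\psi=(\partial_2\psi,-\partial_1\psi)$ and $B\times\psi=(B_2\psi,-B_1\psi)$. We assume that $f\in L^2(\Omega_T)$, and that $u_0,B_0\in H^1(\Omega)$ are divergence-free and satisfy (2). The norms of $L^2(\Omega)$ and $L^2(\Gamma)$ are written $\|\cdot\|$ and $\|\cdot\|_\Gamma$.

We call $(u,B)$ *regular* if it belongs to

$$\mathcal H=L^2(0,T;H^2(\Omega))\cap H^1(0,T;L^2(\Omega)).$$

Problem (1)–(4) has a unique regular solution, with $p\in L^2(0,T;H^1(\Omega))$ [14]. We call it the *exact solution*. A regular solution of (1), (2) and (4) is called a *driven solution*.

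For a driven solution, write $B=\operatorname{curl}\psi$ with $\psi\in L^2(0,T;H^3)\cap H^1(0,T;H_0^1)$. Let $E=\mu\operatorname{curl}B-u\times B$ be the electric field. By (1), $\partial_t\psi+E$ is constant in space. Hence

$$\partial_t\psi+E=e(t)\ \text{ in }\Omega_T,\qquad E=\mu\operatorname{curl}B=e(t)\ \text{ on }\Gamma_T,\tag{5}$$

for some $e\in L^2(0,T)$, which we call the *voltage*. The exact solution is the driven solution with $e=0$.

In Section 3 we use the potential form of (1), with general smooth sources:

$$
\begin{aligned}
\partial_tu-\nu\Delta u+u\cdot\nabla u+S\Delta\psi\nabla\psi+\nabla p&=f_1,\qquad\operatorname{div}u=0,\\
\partial_t\psi-\mu\Delta\psi+u\cdot\nabla\psi&=f_2.
\end{aligned}\tag{6}
$$

Smoothness is always meant up to the boundary. Suppose that a *reference pair* $(u^a,\psi^a)$ solves (6) with sources $f_1+r_1$ and $f_2+r_2$, where $r_1$ is defined modulo gradients. Then $v=u-u^a$ and $\xi=\psi-\psi^a$ satisfy

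$$
\begin{aligned}
\partial_tv-\nu\Delta v+(u^a+v)\cdot\nabla v+v\cdot\nabla u^a
+S(\Delta\psi^a\nabla\xi+\Delta\xi\nabla\psi^a+\Delta\xi\nabla\xi)+\nabla q&=-r_1,\\
\partial_t\xi-\mu\Delta\xi+(u^a+v)\cdot\nabla\xi+v\cdot\nabla\psi^a&=-r_2.
\end{aligned}\tag{7}
$$

We will always have $v=0$ and $\xi=0$ on $\Gamma$. Put

$$\mathcal E=\|v\|^2+S\|\nabla\xi\|^2,\qquad\mathcal D=\|\nabla v\|^2+S\|\Delta\xi\|^2.$$

Testing (7) with $(v,-S\Delta\xi)$ gives

$$\tfrac12\mathcal E'+\min(\nu,\mu)\mathcal D\le C\|u^a\|_{L^\infty}(\mathcal E\mathcal D)^{1/2}-S(\Delta\psi^a,v\cdot\nabla\xi)-(r_1,v)+S(r_2,\Delta\xi).\tag{8}$$

**Lemma 1.** *Let $(\hat u,\hat\psi)$ be a smooth solution of (6). Let $U,\Theta$ be smooth on $\Gamma\times[0,T]$ and vanish near $t=0$, with $\int_\Gamma U\cdot n=0$. Then (6) has a unique smooth solution with the same sources and initial values such that $u=\hat u+U$ and $\psi=\hat\psi+\Theta$ on $\Gamma_T$. If $\hat u=0$ on $\Gamma_T$, then*

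$$\mu\Delta(\psi-\hat\psi)=\partial_t\Theta+U\cdot\nabla\psi\quad\text{on }\Gamma_T.\tag{9}$$

*Proof:* Add to $(\hat u,\hat\psi)$ smooth extensions of $U$ and $\Theta$ that vanish near $t=0$, the first one divergence-free. This gives a reference pair whose residuals vanish near $t=0$. Solve (7) with zero data by Galerkin's method, using eigenfunctions of the Stokes operator and the Dirichlet Laplacian. By (8), $Y_0=(v,\nabla\xi)$ is bounded in $L^\infty L^2\cap L^2H^1\subset L^4(\Omega_T)$.

The same bound follows inductively for $Y_j=\partial_t^jY_0$. Indeed, $Y_j(0)=0$, and the quadratic terms in its energy identity are bounded by $C\sum_{i\le j}\|Y_i\|_{L^4}\|Y_{j-i}\|_{L^4}\|Y_j\|_{H^1}$. Ladyzhenskaya's and Grönwall's inequalities therefore apply. Elliptic regularity gives smoothness in space, and (8) gives uniqueness. Restricting the second equation of (6) to $\Gamma$ gives (9). □

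### 2.2 Neural networks

Let $\mathfrak F_N$ be the set of $\tanh$ networks in the variables $(x,t)$ with at most $N$ neurons, and let $\mathfrak F=\bigcup_N\mathfrak F_N$. We use only that networks are smooth and that they approximate every smooth function in $C^k(\overline{\Omega_T})$, for every $k$. One hidden layer suffices for this [15, Theorem 4.1].

The loss function of [6], with the initial conditions included, is

$$
\begin{aligned}
\mathcal L_0={}&\|\mathfrak L_f\|^2_{L^2(\Omega_T)}+\|\mathfrak L_B\|^2_{L^2(\Omega_T)}+\|\operatorname{div}u\|^2_{L^2(\Omega_T)}+\|\operatorname{div}B\|^2_{L^2(\Omega_T)}\\
&+\|u\|^2_{L^2(\Gamma_T)}+\|B\cdot n\|^2_{L^2(\Gamma_T)}+\|u(0)-u_0\|^2+\|B(0)-B_0\|^2.
\end{aligned}
$$

The complete loss function is

$$\mathcal L=\mathcal L_0+\|\operatorname{curl}B\|^2_{L^2(\Gamma_T)}.\tag{10}$$

Fixed positive weights in front of the terms would not affect the results. Both functionals are continuous on $\mathcal H\times L^2(0,T;H^1)$, since $\mathcal H\subset C([0,T];H^1)\cap L^4(0,T;W^{1,4})$.

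## 3 Convergence of the boundary residuals

### 3.1 Estimates of boundary layers

Let $y=\operatorname{dist}(x,\Gamma)$, and put $m=\nabla y$ and $\sigma=\operatorname{curl}y$ near $\Gamma$. Let $s\in\mathbb R/P\mathbb Z$ be arc length on $\Gamma$ in the direction $\sigma$. Then $(s,y)$ are smooth coordinates for $y\le y_0$, with some $y_0\le1$. We use the Hardy and trace inequalities

$$\|g/y^j\|\le C\|g\|_{H^j}\quad(g\in H_0^j,\ j=1,2),\qquad\sup_{y\le y_0}\|g(\cdot,y)\|_{L_s^2}\le C\|g\|^{1/2}\|g\|_{H^1}^{1/2}\quad(g\in H^1).\tag{11}$$

Fix a cutoff $\gamma(y)$ supported in $[0,y_0)$ and equal to one near $0$. Fix also $\chi(s)\in C_c^\infty(0,P)$. Since $\operatorname{supp}\chi\ne\Gamma$, a Neumann problem gives a smooth harmonic gradient $W$ such that

$$W\cdot m=1\quad\text{on }\operatorname{supp}\chi\subset\Gamma.$$

Constants may depend on $\Omega,T,\nu,\mu,S,\chi$ and on the smooth solution being perturbed.

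The boundary kernel of the heat equation on the half-line and its step response are

$$k(y,r)=\frac{y}{\sqrt{4\pi\mu}\,r^{3/2}}\exp\Big(-\frac{y^2}{4\mu r}\Big),\qquad F_*(y,t)=\int_0^tk(y,r)\,dr=\operatorname{erfc}\frac y{\sqrt{4\mu t}}.$$

For $i,j\ge0$,

$$y^{i+j}r^{-i/2}|\partial_y^jk(y,r)|\le C_{ij}\,yr^{-3/2}\exp(-cy^2/r).\tag{12}$$

The right-hand side is at most $C/r$, and its integral over $r>0$ does not depend on $y$. Our layers will solve

$$F_t+\alpha(t)F_y=\mu F_{yy},\qquad y>0.\tag{13}$$

**Lemma 2.** *There is $\epsilon_0\in(0,1]$, depending only on $\Omega,\nu,\mu,S,\chi$, with the following property. Let $(\hat u,\hat\psi)$ and $(u,\psi)$ be smooth solutions of (6) with the same sources. On some time interval, let $\alpha,F$ be smooth and satisfy (13), with $\sum_{j\le3}y^j|\partial_y^jF|\le\epsilon_0$. Suppose that*

$$u^a=\hat u+\alpha W,\qquad\psi^a=\hat\psi+\chi\gamma F$$

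*have the same boundary values as $u,\psi$. Then, with constants independent of $u,\psi,\alpha,F$,*

$$\mathcal E'+c\mathcal D\le C(1+\alpha^2)\mathcal E+C|\alpha|(\mathcal E\mathcal D)^{1/4}+C\mathcal N,\tag{14}$$

*where*

$$\mathcal N(t)=\int_0^{y_0}\big(|F|+|F_y|+y|F_{yy}|+|\alpha|(|F|+y|F_y|)\big)^2dy.$$

*Proof:* Put $\ell=\chi\gamma F$. We have $W\cdot m=1+O(y)$ on its support, so (13) gives

$$r_2=\alpha W\cdot\nabla\hat\psi+O\big(|F|+|F_y|+|\alpha|(|F|+y|F_y|)\big).$$

Integrate the first term by parts and use the trace inequality. This yields

$$|(r_2,\Delta\xi)|\le C|\alpha|(\mathcal E\mathcal D)^{1/4}+C(\mathcal N\mathcal D)^{1/2}.$$

The field $\alpha'W-\nu\alpha\Delta W+\alpha^2W\cdot\nabla W$ is a gradient. Moreover,

$$\Delta\ell\nabla\ell=\tfrac12\nabla(\chi\gamma F_y)^2+O(F^2+F_y^2+|FF_{yy}|).$$

Modulo gradients, we thus have $r_1=O(|\alpha|)+O(|F|+|F_y|+|F_{yy}|+F_y^2)$. Since $y|F_y|\le1$, Hardy's and Poincaré's inequalities give the same bound for $|(r_1,v)|$ as for $|(r_2,\Delta\xi)|$.

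Finally, write $v=\operatorname{curl}\phi$ with $\phi\in H_0^2(\Omega)$. We have $|\partial_y\Delta\ell|\le C\epsilon_0y^{-3}$, $|\partial_s\Delta\ell|\le C\epsilon_0y^{-2}$ and $\xi_s|_\Gamma=0$. By (11),

$$|(\Delta\ell,v\cdot\nabla\xi)|=|(\phi,\operatorname{curl}\Delta\ell\cdot\nabla\xi)|\le C\epsilon_0\int_{y<y_0}\frac{|\phi|}{y^2}\Big(\frac{|\xi_s|}y+|\xi_y|\Big)dx\le C\epsilon_0\mathcal D.$$

This constant does not involve $(\hat u,\hat\psi)$. Choose $\epsilon_0$ small and insert these bounds in (8). □

The next lemma shows that a weak inflow amplifies a thin layer while keeping its wall current equal to zero. From now on, $H$ is a smooth nondecreasing function with $H=0$ on $(-\infty,0]$ and $H=1$ on $[1,\infty)$.

**Lemma 3.** *There is $c_0=c_0(\mu)>0$ with the following property. Suppose that $0<\eta<1$, $0<t_0<t_1$, $0<a_0\le1$ and*

$$c_0a_0\big(\log(t_1/t_0)-2\big)\ge\log(1/\eta).$$

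*Then there are a smooth $\alpha$ supported in $[t_0,t_1]$, with $0\le\alpha\le a_0t^{-1/2}$, and a solution $F$ of (13), smooth for $t>0$, such that*

$$F_{yy}(0,t)=0,\qquad F=\eta F_*\ \ (t\le t_0),\qquad F(0,t)=1\ \ (t\ge t_1).$$

*With constants depending only on $\mu$ and $H$,*

$$|\partial_y^jF|\le Ct^{-j/2}\exp(-cy^2/t)\qquad(j\le3),\tag{15}$$

$$\|(F-F_*)(t)\|_{H^1(0,\infty)}\le Ct^{-1/2}t_1^{1/4}\qquad(2t_1\le t\le1).\tag{16}$$

*Proof:* For $0\le a\le a_0$, put

$$\alpha=at^{-1/2}H(\log(t/t_0))\,H(\log(t_1/t)).$$

Let $b=-\eta\partial_yF_*$ for $t\le t_0$. Continue $b$ as the bounded solution of (13) with $b_y(0,t)=0$. It has Gaussian decay in $y$, and the maximum principle gives $b\ge0$ and $b_y\le0$.

The moments $\Phi=\int_0^\infty b\,dy$ and $M=\int_0^\infty y^2b\,dy$ satisfy

$$\Phi'=\alpha b(0,t)\ge0,\qquad M'\le2t^{-1/2}(M\Phi)^{1/2}+2\mu\Phi\le\frac M{2t}+C\Phi.$$

Since $M=2\mu\eta t$ for small $t$, it follows that $M\le Ct\Phi$. By Chebyshev's inequality, half of the mass of $b$ lies in $y\le C\sqrt t$. As $b$ is largest at $y=0$, we get $b(0,t)\ge c_0t^{-1/2}\Phi$. Therefore

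$$\Phi(t_1)\ge\eta\exp\big(c_0a(\log(t_1/t_0)-2)\big).$$

The value $\Phi(t_1)$ is continuous in $a$, equals $\eta$ for $a=0$, and is at least one for $a=a_0$. Choose $a$ such that $\Phi(t_1)=1$, and put $F=\int_y^\infty b$. This function solves (13) and has the three stated properties.

Since $F(0,t)\le1$ and $\alpha\le t^{-1/2}$, comparison gives

$$0\le F\le\operatorname{erfc}\frac{y-2\sqrt t}{\sqrt{4\mu t}}.$$

Rescale $[t/2,t]$ parabolically to $[1/2,1]$. The rescaled drift and its derivatives are uniformly bounded. Local estimates for the Neumann problem [16] bound the rescaled $b,b_y,b_{yy}$ by the local $L^1$ norm of the rescaled $b$, which is controlled by $F$. This proves (15).

For $t\ge t_1$, the difference $F-F_*$ solves the heat equation with zero boundary value. Its $L^2$ norm at $t_1$ is at most $Ct_1^{1/4}$, which gives (16). □

### 3.2 Injection of magnetic flux

In this subsection, $(\hat u,\hat\psi)$ is a smooth solution of (6) with $\hat u=0$ on $\Gamma_T$, and $|\Psi|\le1$. For another solution $(u,\psi)$, put

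$$\mathcal J(t',t'')=\int_{t'}^{t''}\big(\|u\|^2+\|\nabla\psi\|^2+\|u\|_\Gamma^2+\|\psi_s\|_\Gamma^2+\|\Delta\psi\|_\Gamma^2\big)dt.$$

We will add $\Psi\chi$ to the boundary value of $\psi$ with an arbitrarily small $\mathcal J$. The first task is to create the thin layer from which Lemma 3 starts.

For large $\Lambda$, set

$$\eta=\Lambda^{-4},\quad w=\exp(-\Lambda),\quad V=\eta/w,\quad\tau=P/V,\quad t_0=\sqrt\tau.\tag{17}$$

Constants below do not depend on $\Lambda$. Choose $\tilde\chi\in C_c^\infty(0,P)$ equal to one near $\operatorname{supp}\chi$, and $\beta\in C_c^\infty(-2,2)$ equal to one on $[-1,1]$. For $0\le s\le P$, define

$$U=V\tilde\chi(Vt)\,\beta\Big(\frac{Vt-s}w\Big)\sigma,\qquad\Theta=\Psi\eta\chi(s)\,H\Big(\frac{Vt-s}w\Big).\tag{18}$$

These data vanish near $t=0$ and equal $(0,\Psi\eta\chi)$ for $t\ge\tau$.

**Lemma 4.** *For large $\Lambda$, the solution given by Lemma 1 with the data (18) satisfies $\mathcal J(0,t_0)\le C\eta$ and*

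$$\|(u-\hat u)(t_0)\|^2+\|\nabla(\psi-\hat\psi-\Psi\eta\chi\gamma F_*)(t_0)\|^2\le Ct_0^{1/2}.\tag{19}$$

*Proof:* We work on $[0,t_0]$ and write

$$\rho=y+w,\qquad\omega(t)=(1+t/\tau)^{-1/4}.$$

Then $\int_0^{y_0}\rho^{-1}dy\le C\Lambda$ and $t^{1/4}\le\tau^{1/8}\le C\omega(t)$.

*Step 1. The reference pair.* Take $u^a=\hat u+u^d$ and $\psi^a=\hat\psi+\ell$, where

$$u^d=V\tilde\chi(Vt)\operatorname{curl}\Big[y\,\beta\Big(\frac yw\Big)\beta\Big(\frac{Vt-s}w\Big)\Big],$$

$$\ell=\gamma G,\qquad G=\int_0^tk(y,r)\,\mathrm e^{\mu r\partial_s^2}\Theta(\cdot,t-r)\,dr.$$

Thus $u^d=U$ and $G=\Theta$ on $\Gamma$, and $G_t=\mu(G_{ss}+G_{yy})$. The field $u^d$ vanishes for $t\ge\tau$. It is supported in a set of area $O(w^2)$ on which $y\le2w$, and

$$|\nabla^ju^d|\le CVw^{-j},\qquad|\partial_tu^d|\le CVw^{-2},\qquad\|u^d\|\le C\eta.$$

We claim that

$$|\nabla^j\ell|\le C\eta\rho^{-j}\qquad(j\le2),\tag{20}$$

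$$|\ell_s|+y|\nabla\ell_s|\le C\eta+K,\qquad K\ge0,\qquad\sup_y\int K\,ds\le C\eta\omega,\tag{21}$$

$$|\nabla(\ell-\Psi\eta\chi\gamma F_*)|\le C\eta(\tau t^{-3/2}+t^{1/2})\qquad(t\ge2\tau).\tag{22}$$

The operator $\partial_s^i\mathrm e^{\mu r\partial_s^2}$ has norm at most $Cr^{-i/2}$ on $L^1_s$ and on $L^\infty_s$. Hence (12) gives (20) for $y\ge w$. Differentiating $\Theta$ instead gives $|\partial_s^iG|+w^2|\partial_s^iG_t|\le C\eta w^{-i}$. The heat equation then bounds $\partial_s^iG_{yy}$, and interpolation in $y$ bounds $\partial_s^iG_y$. This gives (20) for $y\le w$.

Next, write $\Theta_s=\Theta_1+\Theta_2$, where the derivative falls on $H$ in $\Theta_1$. Then $|\Theta_2|\le C\eta$ and $\|\Theta_1(t)\|_{L_s^1}\le C\eta\mathbf 1_{t\le\tau}$. By (12), the contribution of $\Theta_2$ to (21) is $O(\eta)$. That of $\Theta_1$ has $L_s^1$ norm at most $C\eta\min(1,\tau/t)\le C\eta\omega$.

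Finally,

$$G-\Psi\eta\chi F_*=\int_{t-\tau}^tk\,\mathrm e^{\mu r\partial_s^2}\big(\Theta(t-r)-\Psi\eta\chi\big)dr+\Psi\eta\int_0^tk\,(\mathrm e^{\mu r\partial_s^2}\chi-\chi)\,dr.$$

The bounds $k\le C/r$, $|k_y|\le Cr^{-3/2}$ and $\|\mathrm e^{\mu r\partial_s^2}\chi-\chi\|_{C^1}\le Cr$ give (22).

Multiplying (20) and (21) and integrating, we also obtain $\|\ell_s\|\le C\eta\Lambda^{1/2}$.

*Step 2. The residuals.* Modulo a gradient in $r_1$,

$$y|r_1|+|r_2|\le C\eta/\rho+R,\qquad\|R(t)\|_{L^1}\le C\eta\omega(t).\tag{23}$$

Indeed, the terms containing $u^d$ contribute $O(V/w)$ on a set of area $O(w^2)$, and only for $t\le\tau$. They go into $R$. The operator $\Delta-\partial_s^2-\partial_y^2$ consists of $O(y)\partial_s^2$ and first-order terms. Hence (20) bounds $(\partial_t-\mu\Delta)\ell$ and $\hat u\cdot\nabla\ell$ by $C\eta/\rho$. It gives the same bound for $y(\Delta\ell\nabla\hat\psi+\Delta\hat\psi\nabla\ell)$.

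The remaining term is $\Delta\ell\nabla\ell=\frac12\nabla|b|^2-b\cdot\nabla b$, with $b=\operatorname{curl}\ell$. We have

$$y|b\cdot\nabla b|\le Cy\big(|\ell_y|(|\nabla\ell_s|+|\nabla\ell|)+|\ell_s||\nabla^2\ell|\big)\le C\frac\eta\rho(\eta+K).$$

Since $\|\eta K/\rho\|_{L^1}\le C\eta^2\Lambda\omega$, this proves (23).

*Step 3. Low frequencies.* Let $A$ be the Stokes operator and put $\lambda=w^{-6}$. Let $\Pi$ denote the spectral projection onto eigenvalues at most $\lambda$, for $A$ or for the Dirichlet operator $-\Delta$. Put

$$\mathcal E_\lambda=\|\Pi v\|^2+S\|\nabla\Pi\xi\|^2,\qquad X=\mathcal E^{1/2}.$$

For $\|\varphi_0\|,\|\zeta_0\|\le1$ and $r>0$, consider

$$\varphi=\mathrm e^{-\nu rA}\Pi\varphi_0,\qquad\zeta=(-\Delta)^{1/2}\mathrm e^{\mu r\Delta}\Pi\zeta_0,\qquad\kappa(r)=\min(\lambda,1/r).$$

The spectral theorem, elliptic regularity and Agmon's inequality $\|g\|_{L^\infty}^2\le C\|g\|\|g\|_{H^2}$ give

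$$\|\varphi\|_{H^j}+\|\zeta\|_{H^{j-1}}\le C\kappa^{j/2}\quad(j=1,2,3),\qquad\|\nabla\varphi\|_{L^\infty}+\|\zeta\|_{L^\infty}\le C\kappa.$$

Let $z=|\varphi|/y+|\zeta|$. The quotient $|\varphi|/y$ is at most the mean of $|\nabla\varphi|$ on a normal segment. Thus $z\le C\kappa$, and the trace inequality gives $\int_\Omega z/\rho\le C\Lambda\kappa^{3/4}$. By (23),

$$|(r_1,\varphi)|+|(r_2,\zeta)|\le C\eta\Lambda\kappa^{3/4}+C\eta\omega\kappa.$$

Now test the quadratic and coupling terms of (7) with $(\varphi,\zeta)$, writing those of the first equation in divergence form.

- The terms containing $\hat u$ or $\hat\psi$ contribute at most $C\kappa^{1/2}X$.
- The terms containing $u^d$ contribute at most $C\kappa\eta X$.
- The terms quadratic in $(v,\xi)$ contribute at most $C\kappa X^2$.
- By (20), $|(v\cdot\nabla\ell,\zeta)|\le C\eta\|v\|\|\zeta/y\|\le C\kappa\eta X$.

One term remains. With $\mathbb D$ the symmetric gradient of $\varphi$, it is

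$$(\Delta\ell\nabla\xi+\Delta\xi\nabla\ell,\varphi)=-2\int_\Omega\nabla\ell\cdot\mathbb D\nabla\xi.$$

Put $d_1=m\cdot\mathbb Dm=-\sigma\cdot\mathbb D\sigma$, $d_2=m\cdot\mathbb D\sigma$ and $\partial_\sigma=\sigma\cdot\nabla$. Then

$$\nabla\ell\cdot\mathbb D\nabla\xi=d_1(\ell_y\xi_y-\partial_\sigma\ell\,\partial_\sigma\xi)+d_2\operatorname{curl}\ell\cdot\nabla\xi+2d_2\,\xi_y\,\partial_\sigma\ell.$$

Since $\varphi|_\Gamma=0$, we have $d_1|_\Gamma=0$. By (20) and Hardy's inequality, the first term contributes at most $C\eta\|\varphi\|_{H^2}X$. The integral of the second equals $-\int\xi\operatorname{curl}\ell\cdot\nabla d_2$, which has the same bound by Hardy's inequality for $\xi$. The third contributes at most $C\|\nabla\varphi\|_{L^\infty}\|\ell_s\|X$. The total is at most $C\kappa\eta\Lambda^{1/2}X$.

Duhamel's formula, with $\kappa=\kappa(t-t')$ and $\omega,X$ evaluated at $t'$, now yields

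$$\mathcal E_\lambda(t)^{1/2}\le C\int_0^t\Big[\kappa\big(\eta\omega+\eta\Lambda^{1/2}X+X^2\big)+\kappa^{1/2}X+\eta\Lambda\kappa^{3/4}\Big]dt'.\tag{24}$$

*Step 4. High frequencies and continuation.* Suppose that $X\le\Lambda^{-2}\omega$ on $[0,t]$. Splitting the first two integrals below at $t/2$, we find

$$\int_0^t\kappa\,\omega\,dt'\le C\Lambda\omega(t),\qquad\int_0^t\kappa^{1/2}\omega\,dt'\le Ct^{1/2}\omega(t),\qquad\int_0^t\kappa^{3/4}dt'\le C\omega(t).$$

Hence (24) gives $\mathcal E_\lambda^{1/2}\le C\Lambda^{-3}\omega$ on $[0,t]$.

We also have the crude bounds $|u^a|\le Cw^{-1}$, $|\Delta\psi^a|+|r_2|\le Cw^{-2}$ and $|r_1|\le Cw^{-3}$. Thus (8) implies $\mathcal E'+c\mathcal D\le Cw^{-4}$. Since $\mathcal D\ge\lambda(\mathcal E-\mathcal E_\lambda)$,

$$\mathcal E(t)\le c\lambda\int_0^t\exp(-c\lambda(t-t'))\,\mathcal E_\lambda(t')\,dt'+Cw^2\le C\Lambda^{-6}\omega(t)^2.$$

Here we used $\omega(t')\le\omega(t)(1+(t-t')/\tau)^{1/4}$ and $\lambda\tau\ge1$. For large $\Lambda$ this strictly improves the assumed bound. As $X(0)=0$, continuity gives $X\le\Lambda^{-2}\omega$ on $[0,t_0]$. Now $\omega(t_0)^2\le t_0^{1/2}$ and (22) prove (19).

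*Step 5. The bound for $\mathcal J$.* We have $U=V\sigma$ wherever $\chi(s)H'((Vt-s)/w)\ne0$. The terms containing $H'$ therefore cancel in (9), leaving

$$\mu\Delta(\psi-\hat\psi)=(U\cdot\sigma)(\hat\psi_s+\Psi\eta\chi'H)=O(|U|)\quad\text{on }\Gamma.$$

The boundary part of $\mathcal J(0,t_0)$ is consequently at most $C(V^2w\tau+\eta^2\tau/w+t_0)\le C\eta$.

For the interior part, (20) gives $\int_0^{2\tau}\|\nabla\ell\|^2dt\le C\eta^2\tau/w\le C\eta$. By (22), $\int_{2\tau}^{t_0}\|\nabla\ell\|^2dt\le C\eta^2$. All other interior terms contribute $O(t_0)$. □

**Lemma 5.** *There is $\epsilon_1>0$, independent of $(\hat u,\hat\psi)$, with the following property. For $|\Psi|\le\epsilon_1$ and $\epsilon>0$, there are $\delta\in(0,\epsilon)$ and a smooth solution $(u,\psi)$ of (6), with the same sources, that equals $(\hat u,\hat\psi)$ near $t=0$ and satisfies*

$$u=0,\quad\psi=\hat\psi+\Psi\chi\quad\text{on }\Gamma\times[\delta,T],$$

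$$\mathcal J(0,\delta)+\|(u-\hat u)(\delta)\|+\|\nabla(\psi-\hat\psi-\Psi\chi\gamma F_*)(\delta)\|\le\epsilon.$$

*Proof:* Fix $\delta\le\frac12\min(1,T,\epsilon)$. Use the parameters (17), together with $t_1=\sqrt{t_0}$ and $a_0=\Lambda^{-3/4}$. Since $\log(t_1/t_0)\sim\Lambda/4$, Lemma 3 applies for large $\Lambda$. It gives $\alpha$ and $F$ with $\int\alpha^2dt\le C\Lambda^{-1/2}$.

Let $(u,\psi)$ be the solution from Lemma 1 with the data

$$U+\alpha W,\qquad\eta^{-1}F(0,t)\,\Theta.$$

Up to time $t_0$ it is the solution of Lemma 4. After $t_0$ the data are $\alpha W$ and $\Psi\chi F(0,t)$.

By (15), Lemma 2 applies to $\Psi F$ if $\epsilon_1$ is small, and $\mathcal N\le Ct^{-1/2}$. Using $\alpha\le t^{-1/2}$ and Young's inequality in (14), we obtain on $[t_0,2\delta]$

$$\mathcal E'+c\mathcal D\le\Big(C+C\alpha^2+\frac1{4t}\Big)\mathcal E+Ct^{-1/2}.$$

By (19), $\mathcal E(t_0)\le Ct_0^{1/2}$. Apply Grönwall's inequality to $t^{-1/4}\mathcal E$, then integrate the inequality and use (11). For $t_0\le t\le\delta$ this gives

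$$\sup_{[t,2t]}\mathcal E+\int_t^{2t}\mathcal D\,dt'\le Ct^{1/2},\qquad\int_t^{2t}\|\nabla\xi\|_\Gamma^2\,dt'\le C\int_t^{2t}(\mathcal E\mathcal D)^{1/2}dt'\le Ct.\tag{25}$$

The constants are independent of $\Lambda$ and $\delta$.

For $t\ge t_0$, identity (9) reads

$$\mu\Delta(\psi-\hat\psi)=\Psi\chi\,(F_t+\alpha F_y)(0,t)+O\big(\alpha(1+|\nabla\xi|)\big).$$

The first term vanishes because $F_{yy}(0,t)=0$. The support of $\alpha$ is covered by $O(\Lambda)$ dyadic intervals, so (25) gives

$$\int\alpha^2\|\nabla\xi\|_\Gamma^2\,dt\le Ca_0^2\Lambda=C\Lambda^{-1/2}.$$

Together with Lemma 4 and (15), this proves $\mathcal J(0,\delta)\le C(\delta^{1/2}+\Lambda^{-1/2})$. By (25) and (16), the two errors at time $\delta$ are at most $C(\delta^{1/4}+\delta^{-1/2}t_1^{1/4})$. Choose first $\delta$ small and then $\Lambda$ large. □

### 3.3 Removal of the wall current

**Theorem 1.** *Let $(\bar u,\bar\psi)$ be a smooth solution of (6) that vanishes on $\Gamma_T$. For every $e\in L^2(0,T)$ and $\epsilon>0$, there is a smooth solution $(u,\psi)$ with the same sources and initial values such that*

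$$\|u-\bar u\|_{L^2(\Omega_T)}+\|\nabla(\psi-\bar\psi)\|_{L^2(\Omega_T)}\le\epsilon,$$

$$\|u\|_{L^2(\Gamma_T)}+\|\psi_s\|_{L^2(\Gamma_T)}+\|\mu\Delta(\psi-\bar\psi)-e\|_{L^2(\Gamma_T)}\le\epsilon.$$

*Proof:* By density we may assume $e\in C_c^\infty(0,T)$. Fix $\chi$ with $\|(1-\chi)e\|_{L^2(\Gamma_T)}\le\epsilon/2$. For a large integer $J$, put

$$T_j=jT/J,\qquad g(t)=\int_{T_j}^te(t')\,dt'\quad(T_j\le t<T_{j+1}).$$

The function $g$ and its jumps $\Psi_j$ at $T_j$ are $O(1/J)$. Its total variation is bounded independently of $J$. Define

$$F(y,t)=\int_0^tk(y,r)g(t-r)\,dr=\int_{[0,t]}F_*(y,t-t')\,dg(t').$$

The first formula and (12) give $y^i|\partial_y^iF|\le C/J$ for $i\le3$. Applying Minkowski's inequality to the second formula as well, we get

$$\int_0^T(|F|+|F_y|+y|F_{yy}|)^2dt\le C\min\{(Jy)^{-2},\log(2+1/y)\}.$$

With $\alpha=0$, dominated convergence in $y$ gives

$$\int_0^T\mathcal N\,dt\to0\qquad(J\to\infty).\tag{26}$$

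Let $Z_0$ be the solution obtained from $(\bar u,\bar\psi)$ by Lemma 1 with $U=0$ and $\Theta=\chi\int_0^te$. For $j=1,\dots,J-1$, obtain $Z_j$ from $Z_{j-1}$ by applying Lemma 5 on $[T_j,T]$, with jump $\Psi_j$ and a tolerance $\varepsilon_j<\min(J^{-2},T/J)$. This is possible for large $J$, because $\epsilon_1$ does not depend on the solution or on the time interval. We keep $Z_j=Z_{j-1}$ before $T_j$.

Let $I_j=[T_j,T_j+\delta_j]$ be the resulting intervals, and put $(u,\psi)=Z_{J-1}$. Outside $\bigcup I_j$, we have on $\Gamma$

$$u=0,\qquad\psi=\chi g,\qquad\psi_s=O(1/J),\qquad\mu\Delta(\psi-\bar\psi)=\chi e.\tag{27}$$

At these times we use the reference pair $(\bar u,\bar\psi+\chi\gamma F)$. Lemma 2 gives $\mathcal E'\le C\mathcal E+C\mathcal N$, with $C$ independent of $J$.

The function $F-\Psi_jF_*(\cdot,t-T_j)$ continues $F|_{t<T_j}$ smoothly across $T_j$, and $Z_{j-1}$ is smooth there too. By Lemma 5, we can therefore choose $\varepsilon_j$, once $Z_{j-1}$ is known, so that

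$$|\mathcal E(T_j+\delta_j)-\mathcal E(T_j^-)|\le J^{-2}.$$

Since $\mathcal E(0)=0$, Grönwall's inequality and (26) give

$$\sup_{t\notin\bigcup I_j}\mathcal E(t)\le C\Big(J^{-1}+\int_0^T\mathcal N\,dt\Big)\to0.$$

Also $\|\nabla(\chi\gamma F)\|^2\le C\mathcal N$. By the bounds on $\mathcal J$ and $\delta_j$, the intervals $I_j$ contribute $O(1/J)$ in total to the squares of all the norms in the statement. These facts and (27) prove the theorem for large $J$. □

## 4 Convergence of DNN to spurious solutions

We now prove the main result.

**Theorem 2.** *For $(u,B)\in\mathcal H$, the following statements are equivalent.*

*(i) There are networks $(u_\theta^j,B_\theta^j,p_\theta^j)\in\mathfrak F$ such that*

$$\mathcal L(u_\theta^j,B_\theta^j,p_\theta^j)\to0,\qquad(u_\theta^j,B_\theta^j)\to(u,B)\quad\text{in }L^2(\Omega_T).$$

*(ii) The pair $(u,B)$ is a driven solution, with some voltage $e\in L^2(0,T)$.*

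*The equivalence also holds if $u_\theta^j$ and $B_\theta^j$ are required to be curls of scalar networks.*

*Proof:* Assume (ii), and let $\psi$ be as in (5). Approximate $(u,B,p)$ in $\mathcal H\times L^2(0,T;H^1)$ by smooth triples $(\bar u,\operatorname{curl}\bar\psi,\bar p)$, with $\operatorname{div}\bar u=0$ and $\bar u=0$, $\bar\psi=0$ on $\Gamma_T$. For $u$, use Stokes eigenfunctions and mollification in time. For $\psi$, reflect and mollify in time, approximate $\Delta\psi$ by smooth functions in $C^1([0,T];H^1)$, and solve the Dirichlet problem.

Along these approximations, $\mathcal L_0\to0$, and (5) gives $\mu\Delta\bar\psi+e\to0$ in $L^2(\Gamma_T)$. Each triple solves (6) with its own smooth sources, so Theorem 1 applies to it. The new solution has the same interior and initial residuals. Since $|B\cdot n|=|\psi_s|$ and $\operatorname{curl}B=-\Delta\psi$, all three of its boundary residuals are small.

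We thus obtain smooth triples with $\mathcal L\to0$ whose fields converge to $(u,B)$ in $L^2(\Omega_T)$. Approximating each triple closely enough in $C^2$ by a network proves (i). For the divergence-free version, approximate the two stream functions in $C^3$ instead.

For the converse we need only $\mathcal L_0\to0$. Passing to the limit in

$$\int_\Omega(u_\theta^j\cdot\nabla q+q\operatorname{div}u_\theta^j)=\int_\Gamma q\,u_\theta^j\cdot n$$

gives $\operatorname{div}u=0$ and $u\cdot n=0$. The same argument applies to $B$. Test fields with compact support in $\Omega\times[0,T)$ give $\mathfrak L_B[u,B]=0$ and $B(0)=B_0$.

Let $\varphi$ be smooth and divergence-free, and let it vanish on $\Gamma_T$ and at $t=T$. For any regular fields,

$$
\begin{aligned}
\int_{\Omega_T}\mathfrak L_f\cdot\varphi={}&-\int_{\Omega_T}\big[u\cdot(\partial_t\varphi+\nu\Delta\varphi)+(u\otimes u-SB\otimes B):\nabla\varphi+f\cdot\varphi\big]\\
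&-\int_{\Omega_T}(u\operatorname{div}u-SB\operatorname{div}B)\cdot\varphi-(u(0),\varphi(0))+\nu\int_{\Gamma_T}u\cdot\partial_n\varphi.
\end{aligned}
$$

Apply this identity to the networks, pass to the limit, and compare with the identity for $(u,B)$. We obtain

$$\int_{\Omega_T}\mathfrak L_f[u,B,0]\cdot\varphi+(u(0)-u_0,\varphi(0))=\nu\int_{\Gamma_T}u\cdot\partial_n\varphi.$$

Fields $\varphi$ with compact support in $\Omega$ show that $\mathfrak L_f[u,B,0]=-\nabla p$ for some $p\in L^2(0,T;H^1)$, and that $u(0)=u_0$. The left-hand side then vanishes for every admissible $\varphi$. Taking $\varphi=\operatorname{curl}(y^2\gamma(y)a(s,t))$ with arbitrary $a\in C_c^\infty(\Gamma_T)$ gives $u\cdot\sigma=0$. Hence $(u,B)$ is a driven solution. □

Spurious limits exist for all data.

**Theorem 3.** *For every $e\in C_c^\infty(0,T)$, there are networks with $\mathcal L\to0$ that converge in $L^2(\Omega_T)$ to a driven solution with $\mu\operatorname{curl}B=e(t)$ on $\Gamma_T$. These limits form an unbounded subset of $L^2(\Omega_T)$. If $f$, $u_0$ and $B_0$ vanish, the limits can be taken smooth, with magnetic fields of arbitrarily large $L^2(\Omega_T)$ norm.*

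*Proof:* By Theorem 2, it suffices to construct the driven solutions. Let $-\mu\Delta h=1$ with $h|_\Gamma=0$, and write $B=\tilde B+e(t)\operatorname{curl}h$. Then $(u,\tilde B)$ must solve (1)–(4) with additional affine terms, bounded in $L^2(\Omega)$ by $C(1+\|u\|_{H^1}+\|\tilde B\|_{H^1})$. The addition to the induction equation is $\operatorname{curl}(e'h+e\,u\cdot\nabla h)$, which is divergence-free and tangent to $\Gamma$. These terms only change the Grönwall constants in the $L^2$ and $H^1$ estimates of the Galerkin construction in [14]. That construction therefore gives a regular solution.

Test the first equation of (5) with $\vartheta(t)h(x)$, where $\vartheta\in C_c^\infty(0,T)$. This gives

$$\Big|\int_0^Te\vartheta\,dt\Big|\le C_\vartheta\big(1+\|u\|_{L^2(\Omega_T)}\big)\|B\|_{L^2(\Omega_T)}.\tag{28}$$

Taking $e=M\vartheta$ with $\vartheta\ne0$ and $M\to\infty$ proves unboundedness.

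For zero data, apply Lemma 1 to the zero solution with $U=0$ and $\Theta=-\int_0^te$. This gives a smooth driven solution with voltage $e$. With $\psi$ normalized as in (5), the maximum principle gives $|\psi|\le CM$ for $e=M\vartheta$.

Suppose that $\|B\|_{L^2(\Omega_T)}$ stayed bounded as $M\to\infty$. Put $\psi=\xi+eh$ and use (8) with the reference pair $(0,eh)$. Here $\Delta\psi^a$ is constant in space, $r_1$ is a gradient and $r_2=e'h$, so $\|u\|_{L^2(0,T;H^1)}\le CM$. Moreover, $\psi/M\to0$ in $L^2(0,T;H_0^1)$. Test the equation for $\psi$ with $\vartheta^2\psi$, which removes the transport term, and with $\vartheta h$. These tests alone do not bound $u/M$ more sharply, so we use the momentum equation. Its energy identity gives

$$\|u\|_{L^2(\Omega_T)}\le C\|B\|_{L^4(\Omega_T)}^2,$$

and (8), before estimating its last term, gives

$$\tfrac12\mathcal E'+c\mathcal D\le Se'(h,\Delta\xi)=-\frac S\mu e'\int_\Omega\psi+\frac S{2\mu}(e^2)'\int_\Omega h.$$

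Since $\mathcal E=\|u\|^2+S\|B\|^2-\frac{2S}\mu e\int_\Omega\psi+\frac S\mu e^2\int_\Omega h$, the terms quadratic in $e$ cancel. Integrating twice in time yields $\|u\|_{L^2(\Omega_T)}^2\le CM\|B\|_{L^2(\Omega_T)}\le CM$. Then (28) gives $M\le C(1+M^{1/2})$, a contradiction. □

Finally, we identify the origin of the voltage and give conditions that exclude it.

**Theorem 4.** *Suppose that $\mathcal L_0(u_\theta^j,B_\theta^j,p_\theta^j)\to0$ and that $(u_\theta^j,B_\theta^j)\to(u,B)\in\mathcal H$ in $L^2(\Omega_T)$. Let $e$ be the voltage of the limit. Then*

$$E_\theta^j:=\mu\operatorname{curl}B_\theta^j-u_\theta^j\times B_\theta^j\to e\quad\text{in the sense of distributions on }\Gamma_T.$$

*Consequently, $(u,B)$ is the exact solution in each of the following cases:*

*(a) $\|E_\theta^j\|_{L^2(\Gamma_T)}\to0$;*

*(b) $\mathcal L\to0$ and $u_\theta^j\cdot n=0$ on $\Gamma_T$;*

*(c) $\mathcal L\cdot\big(1+\|B_\theta^j\|_{L^2(\Gamma_T)}^2\big)\to0$.*

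*Proof:* By the proof of Theorem 2, the limit is a driven solution. Given $a\in C_c^\infty(\Gamma_T)$, put

$$\phi=-\gamma(y)\,a(s,t)\Big(y-\tfrac12y^2(\Delta y)|_\Gamma\Big).$$

Then $\phi=\Delta\phi=0$ and $\partial_n\phi=a$ on $\Gamma_T$. For any regular fields,

$$\int_{\Gamma_T}Ea=\int_{\Omega_T}\big[\mathfrak L_B\cdot\operatorname{curl}\phi+B\cdot\operatorname{curl}(\partial_t\phi+\mu\Delta\phi)-(u\times B)\Delta\phi\big].$$

The right-hand side converges along the networks, so the first assertion follows from (5).

On $\Gamma$ we have $|u\times B|\le|u\cdot n||B|+|u||B\cdot n|$. Thus each of (a)–(c) implies $E_\theta^j\to0$ in $L^1(\Gamma_T)$, and hence $e=0$. □

**Remark.** The conditions $E=0$ and $\operatorname{curl}B=0$ are equivalent at an exact no-slip wall. Theorems 2–4 show that their penalties are not equivalent. The loss $\mathcal L_0+\|E\|^2_{L^2(\Gamma_T)}$ has the same zero as $\mathcal L$ and needs no further derivatives of the network, but the exact solution is its only regular limit. Case (c) with $B_\theta^j=0$ also shows that the Navier–Stokes equations have no spurious regular limits. Theorem 4 identifies limits and does not assert that a minimizing sequence converges.
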